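# EXACT CONDITIONS FOR THE CONVERGENCE OF INTEGRATED SQUARE ERRORS OF RECURSIVE ESTIMATES OF POSITIVE HARRIS PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wolverton–Wagner estimate, with a nonnegative square integrable kernel and bandwidths decreasing to zero, is studied for positive Harris recurrent Markov processes with a square integrable invariant density and any initial distribution. Under a polynomial tail bound on the kernel, necessary and sufficient conditions are found for the integrated square error to tend to zero in probability, almost surely, and in the mean. They depend on the number of close pairs of states in one regeneration cycle and, for the mean, also on the initial segment. If the process is uniformly ergodic or has a bounded transition density, all three kinds of convergence are equivalent to $tb_t^d\to\infty$.

**1. Introduction.** Let $\{x_t,\ t=0,1,\ldots\}$ be a Markov process on $\mathbf R^d$, not necessarily stationary, with invariant density $\gamma$. For a probability density $u$ and nonincreasing bandwidths $b_n>0$, the recursive estimate of Wolverton and Wagner [20] and Yamato [21] and its *integrated square error* (ISE) are

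$$\hat\gamma_t(x):=t^{-1}\sum_{n<t}u_n(x_n-x),\qquad I_t:=\int[\hat\gamma_t(x)-\gamma(x)]^2dx, \tag{1.1}$$

where $u_n(x):=b_n^{-d}u(x/b_n)$. Hernández-Lerma ([12], Theorem 3.1) considered the conditions

$$\text{(B1) } b_t\to0;\qquad \text{(B2) } tb_t^d\to\infty;\qquad \text{(B3) } \sum_t t^{-3/2}b_t^{-d}<\infty .$$

He proved that the first two give $\mathrm EI_t\to0$ and that all three give $I_t\to0$ almost surely (a.s.). He assumed Dobrushin's ergodicity condition, a bounded Lipschitz transition density, a bounded initial density, and a bounded kernel with a first moment.

Other sufficient conditions are known. For stationary mixing sequences, see Masry [14] on recursive estimates and Viennet [19] on integrated risks. Györfi [10] and Györfi and Masry [11] obtained strong $L_2$-consistency of recursive estimates for stationary ergodic samples with suitable conditional densities. The strong law for Hilbert space martingales behind that approach asks for $\sum t^{-2}b_t^{-d}<\infty$, which is more than (B2). Athreya and Atuncar [3] applied regeneration to kernel estimates for Harris processes. With the same tool, Azaïs, Delyon and Portier [5] and Bertail and Portier [6] proved uniform convergence of nonrecursive estimates when $\gamma$ is bounded and the regeneration time has a moment of order $p>2$. Recent bounds on the mean ISE for nonstationary, geometrically ergodic processes are in [1]. We know of no earlier condition that is both necessary and sufficient for a general positive Harris process.

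Theorem 3.1 gives such conditions for $\gamma\in L_2$, bandwidths satisfying (B1), and kernels with a polynomial tail bound. No rate of ergodicity, aperiodicity, transition density or smoothness is assumed. Sköld and Roberts [17] observed that repeated states of a Metropolis–Hastings sampler inflate the variance of a kernel estimate. Our criteria show that clustering of states within a cycle is the only obstacle to convergence in probability or a.s.

We then find the exact bandwidth condition for the class of processes whose regeneration time has a moment of order $p\in[1,2]$. We also show that in the setting of [12] conditions (B1) and (B2) already give a.s. convergence. For $b_t^d\sim t^{-a}$, this extends the range $0<a<1/2$ to the largest possible one, $0<a<1$.

Section 2 describes the process and its cycles. The results are stated in Section 3 and proved in Section 4.

NOTATION. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2$, and $|x|$ is the maximum norm of $x=(x^1,\ldots,x^d)$. We write $\mathrm E(X;A)$ for $\mathrm E(X1_A)$. The constant $c$ may change from line to line.

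**2. Preliminaries.** The process is homogeneous, with transition measure $Q(\cdot|x)$ and an arbitrary initial distribution.

ASSUMPTION 2.1. (a) The process is positive Harris recurrent: it has an invariant probability $\mu$, and from every starting point it visits each set of positive $\mu$-measure infinitely often a.s.

(b) $\mu$ has a density $\gamma\in L_2$.

We recall the splitting construction of Athreya and Ney [4] and Nummelin [16], in the form given in [2], Section VII.3. By (a), there are a set $B_*$ with $\mu(B_*)>0$, an integer $n_0$, a number $\delta>0$ and a probability $\nu$ such that $Q^{n_0}(\cdot|x)\ge\delta\nu$ on $B_*$. When the process reaches $B_*$, the state $n_0$ steps later is drawn from $\nu$ with probability $\delta$, and from the residual law otherwise. The intermediate states are filled in given the endpoints, and the procedure is resumed.

Let $T_0<T_1<\cdots$ be the times of the states drawn from $\nu$. The *cycles* $C_j:=(x_{T_j},\ldots,x_{T_{j+1}-1})$ have the following properties.

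(R1) Each $C_j$ is independent of $\mathscr G_j:=\sigma(T_0,\ldots,T_j,C_0,\ldots,C_{j-2})$. It is distributed as a generic cycle $C=(y_0,\ldots,y_{\tau-1})$ whose law does not depend on the initial distribution.

(R2) $m:=\mathrm E\tau<\infty$, and $\mathrm E\sum_{i<\tau}1_B(y_i)=m\mu(B)$ for all Borel sets $B$.

Any finite random times $0\le T_0<T_1<\cdots$ with these two properties may be used below. Adjacent cycles may be dependent. However, the even cycles are i.i.d., and so are the odd cycles and the lengths $T_{j+1}-T_j$. In particular, $T_j/j\to m$ a.s.

Let $X_t$, $t\ge1$, be nonnegative functions of a cycle, and let $X_t^{(j)}$, $j\geq 1$, be their values on independent copies of $C$. We consider two properties of $\{X_t\}$:

$$t\,\mathrm E\min(X_t,1)\to0; \tag{P}$$

$$\sum_k \mathrm P\Big\{\sum_{j=1}^{2^k}X_{2^k}^{(j)}>\varepsilon\Big\}<\infty\quad\text{for every }\varepsilon>0. \tag{S}$$

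Both pass to any sequence bounded by $cX_t$. The next lemma collects classical arguments on the law of large numbers.

LEMMA 2.2. (a) (P) *holds if and only if $\sum_{j\le t}X_t^{(j)}\to0$ in probability. The same is true along any subsequence.*

(b) (S) *holds if and only if $\sum_{t\le j<2t}X_t^{(j)}\to0$ a.s. along $t=2^k$.*

(c) *If $tX_t\downarrow0$, then* (S) *holds if and only if $\sum_t\mathrm P\{X_t>1\}<\infty$.*

Proof. The sum in (a) has Laplace transform $[1-\mathrm E(1-e^{-X_t})]^t$ at $1$, and $1-e^{-x}$ is comparable to $\min(x,1)$. This gives (a). Part (b) follows from the two Borel–Cantelli lemmas.

In (c), put $p_t:=\mathrm P\{X_t>1\}$, a nonincreasing sequence. Property (S) gives $\sum_k[1-(1-p_{2^k})^{2^k}]<\infty$. Hence $\sum_k2^kp_{2^k}<\infty$, and so $\sum p_t<\infty$.

Conversely, if $\sum p_t<\infty$, then $\zeta:=\min\{t:X_t\le1\}$ is integrable, and $tX_t\le\zeta$ for $t\ge\zeta$. A.s., $\max_{j<2t}\zeta^{(j)}\le t$ for large $t$. Thus, for each fixed $s$, the strong law yields

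$$\limsup_t\sum_{j<2t}X_t^{(j)}\le\lim_t t^{-1}\sum_{j<2t}\min(\zeta^{(j)},sX_s^{(j)})=2\mathrm E\min(\zeta,sX_s).$$

Let $s\to\infty$ and use (b). ∎

We also need a version of Breiman's ergodic lemma [7].

LEMMA 2.3. *Under Assumption* 2.1 (a), *let $\phi_n$ be measurable maps into a separable Hilbert space, with $\phi_n\to\phi$ $\mu$-a.e. and $\int\sup_n\|\phi_n\|d\mu<\infty$. Then $t^{-1}\sum_{n<t}\phi_n(x_n)\to\int\phi\,d\mu$ a.s.*

Proof. Averages of a fixed $\mu$-integrable real function converge a.s. to its integral ([15], Theorem 17.0.1). The same then holds for a simple vector function $\phi'$. Choose $\phi'$ and $K$ so that $\sup_{n\ge K}\|\phi_n-\phi'\|$ has a small integral, and apply the real case to this supremum. By (R2), the null set on which it is infinite is not visited from time $T_0$ on. ∎

**3. Recursive estimation.** *Throughout the rest of the paper, $u$ is a probability density in $L_2$, and $\{b_t\}$ is positive, nonincreasing and satisfies* (B1). The following tail bound is assumed only where stated:

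$$u(x)\le c\prod_{k=1}^d(1+|x^k|)^{-1-\eta}\quad\text{for some }\eta>0. \tag{U}$$

It holds whenever $u(x)\le c(1+|x|)^{-s}$ for some $s>d$.

For a cycle $(y_0,\ldots,y_{\tau-1})$, define

$$N(b):=\#\{(i,j):0\le i,j<\tau,\ |y_i-y_j|\le b\},\qquad W_t:=\frac{N(b_t)}{t^2b_t^d}.$$

Thus $\tau\le N(b)\le\tau^2$. Let $N_t(b)$ be the same count restricted to $i,j<t$. The contribution of the initial segment to $\hat\gamma_t$ is

$$H_t:=t^{-1}\sum_{n<\min(T_0,t)}u_n(x_n-\cdot).$$

THEOREM 3.1. *Suppose that Assumption* 2.1 *and* (U) *hold. Then, for every initial distribution:*

(a) *$I_t\to0$ in probability if and only if $t\,\mathrm E\min(W_t,1)\to0$.*

(b) *$I_t\to0$ a.s. if and only if $\{W_t\}$ has property* (S).

(c) *If $tb_t^d\uparrow\infty$, then $I_t\to0$ a.s. if and only if*

$$\sum_t\mathrm P\{N(b_t)>t^2b_t^d\}<\infty .$$

(d) *$\mathrm EI_t\to0$ if and only if $\mathrm EN_t(b_t)=o(tb_t^d)$ and $\mathrm E\|H_t\|^2\to0$.*

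*Even without* (U), *the "only if" parts hold, and each of the three kinds of convergence implies* (B2).

In particular, for kernels satisfying (U), convergence in probability and a.s. convergence depend neither on the kernel nor on the initial distribution. The remaining results do not require (U). The first one uses only the length of a cycle.

THEOREM 3.2. (a) *Suppose that Assumption* 2.1 *holds and $\mathrm E\tau^2<\infty$. Then $I_t\to0$ a.s. if and only if* (B2) *holds.*

(b) *Let $1\le p<2$. If*

$$\inf_{t\ge1}t^{2-2/p}b_t^d>0, \tag{3.1}$$

*then $I_t\to0$ a.s. for every process satisfying Assumption* 2.1 *and $\mathrm E\tau^p<\infty$. If* (3.1) *fails, there is such a process, with a transition density and standard normal $\gamma$, for which $I_t$ does not tend to zero in probability under any initial distribution.*

For $p=1$, (3.1) contradicts (B1). Hence no bandwidth sequence of the kind considered here works for all processes satisfying Assumption 2.1. On the other hand, an integrability condition on a transition density makes further moments of $\tau$ unnecessary.

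THEOREM 3.3. *Suppose that Assumption* 2.1 (a) *holds and that, for some $r\ge1$, $Q^r$ has a density $q_r(y|x)$ with $\int\|q_r(\cdot|x)\|\mu(dx)<\infty$. Then Assumption* 2.1 (b) *holds, and $I_t\to0$ a.s. if and only if* (B2) *holds. If $\sup_x\|q_r(\cdot|x)\|<\infty$, then* (B2) *also gives $\mathrm EI_t\to0$.*

When the stationary law of $(x_0,x_1)$ has a density $f$, let $\bar I_t$ be the ISE of its estimate

$$\hat f_t(x,y):=t^{-1}\sum_{n<t}u_n(x_n-x)u_n(x_{n+1}-y).$$

The analogue of (B2) is (B2′): $tb_t^{2d}\to\infty$. The process is called *uniformly ergodic* if $Q^t(\cdot|x)\to\mu$ in total variation, uniformly in $x$.

COROLLARY 3.4. *Suppose that either*

(i) *the process is uniformly ergodic with an invariant density $\gamma\in L_2$, or*

(ii) *it is positive Harris recurrent and has a bounded transition density.*

*Then, for every initial distribution, the following are equivalent:* (B2); *$I_t\to0$ in probability; $I_t\to0$ a.s.; $\mathrm EI_t\to0$. The same holds for $\bar I_t$ and* (B2′), *provided in case* (i) *that $f$ exists and is square integrable.*

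The processes of [12] satisfy both (i) and (ii). The a.s. part of Theorem 3.3 in [12] extends in a similar way. Let $J_t(x):=\|\hat f_t(x,\cdot)/\hat\gamma_t(x)-q(\cdot|x)\|^2$, where $q=q_1$ and $0/0=0$. Here we use the version $\gamma(x)=\int q(x|z)\mu(dz)$.

THEOREM 3.5. *Suppose that* (ii) *and* (B2′) *hold and that $u$ is bounded. Then $J_t(x)\to0$ a.s. for $\mu$-almost every $x$. If $q$ is continuous in each of its two arguments separately, this holds for every $x$ with $\gamma(x)>0$.*

Remark. The three kinds of convergence in Theorem 3.1 are different. Let $\mu$ be standard normal, let $\lambda:\mathbf R^d\to(0,1]$, and let $\nu$ be the probability proportional to $\lambda(x)\mu(dx)$. From $x$, draw a new state from $\nu$ with probability $\lambda(x)$, and otherwise stay at $x$. Start from $\nu$ and let the $T_j$ be the times of the draws, with $T_0=0$. Then $\mu$ is invariant and $N(b)=\tau^2$.

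Given $1<\beta<2$, we can choose $\lambda$ so that $\nu\{\lambda\le s\}\asymp s^\beta/\log(1/s)$ as $s\to0$. This gives

$$\mathrm P\{\tau>n\}\asymp n^{-\beta}/\log n,\qquad \mathrm E\min(\tau,n)^2\asymp n^{2-\beta}/\log n.$$

Assume (U) and take $b_t^d=(t+1)^{-a}$ with $0<a<1$. By Theorem 3.1, $I_t\to0$

- in probability if and only if $\beta\ge2/(2-a)$;
- a.s. if and only if $\beta>2/(2-a)$;
- in the mean if and only if $\beta\ge1+a$.

Since $2/(2-a)<1+a$, the ISE may tend to zero a.s. while its mean does not.

**4. Proofs.** Put $U_nh(x):=\int u_n(y-x)h(y)dy$. These operators are positive contractions of $L_2$, and $U_nh\to h$ in $L_2$ by (B1). We often use two facts about nonnegative functions: $0\le g\le h$ implies $\|g\|\le\|h\|$, and $\sum\|g_i\|^2\le\|\sum g_i\|^2$.

LEMMA 4.1. *Let $F=\sum_{i<l}u_{n_i}(y_i-\cdot)$, and let $N(b)$ count the ordered pairs $(i,j)$ with $|y_i-y_j|\le b$. There are constants $c_1,c_2>0$, depending only on $u$ and $d$, such that:*

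(a) *If all $n_i\ge t$, then $\|F\|^2\ge c_1b_t^{-d}N(b_t)$.*

(b) *If all $n_i\le t$ and* (U) *holds, then $\|F\|^2\le c_2b_t^{-d}N(b_t)$.*

Proof. Write $b=b_t$ and $\Phi_s(z):=\#\{i:|z-y_i|\le s\}$. Computing the overlaps of cubes, we get

$$\|\Phi_{b/2}\|^2\le b^dN(b)\le\|\Phi_b\|^2 .$$

(a) Choose $R$ with $\int_{|x|\le R}u\ge1/2$. The average of $F$ over the cube $\{x:|x-z|\le(R+1)b\}$ is at least $\frac12[2(R+1)b]^{-d}\Phi_b(z)$. Such averaging is a contraction of $L_2$, and (a) follows.

(b) Let $\psi$ be the product in (U) and $\psi_s:=s^{-d}\psi(\cdot/s)$. For $h\ge0$, put $h^*:=\sup_{s>0}\psi_s*h$. In one dimension, convolution with an even integrable kernel that decreases on $[0,\infty)$ is dominated by the integral of the kernel times the Hardy–Littlewood maximal operator, which is bounded on $L_2$ ([18], Sections I.1 and III.2). Applying this in each coordinate gives $\|h^*\|\le c\|h\|$.

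Now $\psi(x)\le c\psi(x+z)$ for $|z|\le1$, and $b_{n_i}\ge b$. Hence $\langle h,u_{n_i}(y_i-\cdot)\rangle\le ch^*(z)$ whenever $|z-y_i|\le b/2$. Averaging over these $z$ and summing over $i$, we obtain

$$\langle h,F\rangle\le cb^{-d}\langle h^*,\Phi_{b/2}\rangle\le c\|h\|\,[b^{-d}N(b)]^{1/2}.$$

Take $h=F$. ∎

LEMMA 4.2. *Let $M_i=\xi_1+\cdots+\xi_i$, $0\le i\le n$, be an $L_2$-valued martingale for a filtration $\{\mathscr F_i\}$, with $\|\xi_i\|\le\varepsilon/16$. Let $\rho$ be the first $i$ with $\|M_i\|>\varepsilon$, or $\rho=n$ if there is none, and put*

$$V:=\sum_{i\le\rho}\mathrm E(\langle M_{i-1},\xi_i\rangle^2\,|\,\mathscr F_{i-1}).$$

*Then, for $v>0$,*

$$\mathrm P\Big\{\|M_n\|>\varepsilon,\ \sum_i\|\xi_i\|^2\le\varepsilon^2/2,\ V\le v\Big\}\le(64ev/\varepsilon^4)^4 .$$

Proof. We use Freedman's inequality ([9], Theorem 1.6). For a real martingale starting at zero with increments bounded by $1$, the probability of reaching $a>0$ while the sum of the conditional variances is at most $b$ does not exceed $e^a[b/(a+b)]^{a+b}\le(eb/a)^a$.

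Apply it to the increments $16\varepsilon^{-2}\langle M_{i-1},\xi_i\rangle1_{\{i\le\rho\}}$. Since

$$\|M_\rho\|^2=\sum_{i\le\rho}\|\xi_i\|^2+2\sum_{i\le\rho}\langle M_{i-1},\xi_i\rangle,$$

their sum is at least $4$ on the event in question. Take $a=4$ and $b=256v/\varepsilon^4$. ∎

From here to the end of the proof of Theorem 3.1, Assumption 2.1 is in force. For a cycle placed at time $s\ge0$, define

$$Y_{s,t}:=t^{-1}\sum_{i<\tau,\ s+i<t}u_{s+i}(y_i-\cdot),\qquad w_t:=\max_s\|Y_{s,t}\|^2 .$$

Then $Y_{s,t}=0$ for $s\ge t$, the sequence $t^2w_t$ is nondecreasing, and

$$\hat\gamma_t=H_t+\sum_{j<t}Y_{T_j,t}(C_j). \tag{4.1}$$

The triangle inequality and Lemma 4.1 (b) give, respectively,

$$w_t\le\frac{\|u\|^2\tau^2}{t^2b_t^d}, \tag{4.2}$$

$$w_t\le \frac{c_2N_t(b_t)}{t^2b_t^d}\le c_2W_t\quad\text{under (U)}. \tag{4.3}$$

For a measurable set $A$ of cycles, let $g_{A,i}$ be the density of the measure $\mathrm P\{C\in A,\ i<\tau,\ y_i\in\cdot\,\}$, and let $g_A:=\sum_ig_{A,i}$. By (R2) these densities exist, and $g_A+g_{A^c}=m\gamma$.

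LEMMA 4.3. (a) *$\big\|\sum_s\mathrm E(Y_{s,t};A)\big\|\le\|g_A\|\le m\|\gamma\|$.*

(b) *Suppose that, for every $K$, the sets $A_t$ contain $\{\tau\le K\}$ for all large $t$. Put $a_t(s):=\mathrm E(Y_{s,t};A_t)$ and $\Lambda_t:=\sum_{j<t}a_t(T_j)$. Then $\|\Lambda_t\|\le m\|\gamma\|$ and $\|\Lambda_t-\gamma\|\to0$ a.s.*

Proof. (a) The sum equals $t^{-1}\sum_{n<t}U_n\sum_{i\le n}g_{A,i}$, which lies between $0$ and $t^{-1}\sum_{n<t}U_ng_A$.

(b) The $T_j$ are distinct, so the bound follows from (a). Let $A=\{\tau\le K\}$ and $e_s:=\sum_{i<K}U_{s+i}g_{A,i}$, so that $e_s\to g_A$. The function $t\mathrm E(Y_{s,t};A)$ equals $e_s$ for $s\le t-K$, lies between $0$ and $e_s$ for all $s$, and vanishes for $s\ge t$. Since $T_j/j\to m$, the part of $\Lambda_t$ coming from $A$ tends to $g_A/m$ a.s.

By (a), the remaining part has norm at most $\|g_{A^c}\|$. Therefore $\limsup\|\Lambda_t-\gamma\|\le2\|g_{\{\tau>K\}}\|$. This tends to zero as $K\to\infty$, by dominated convergence. ∎

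The next lemma is the main step. Part (b) uses weak variances on dyadic blocks, as is customary for strong laws in Banach spaces ([13], Chapter 7), and ends with Etemadi's interpolation argument [8]. The difficulty is that nothing is assumed about the speed at which these variances decrease. We obtain summability by assigning each cycle to a single dyadic scale.

LEMMA 4.4. *Suppose that* (B2) *holds.*

(a) *If $\{w_t\}$ has property* (P), *then $I_t\to0$ in probability.*

(b) *If $\{w_t\}$ has property* (S), *then $I_t\to0$ a.s.*

(c) *If $t\mathrm Ew_t\to0$ and $\mathrm E\|H_t\|^2\to0$, then $\mathrm EI_t\to0$.*

Proof. For sets $A_t$ as in Lemma 4.3 (b), put

$$\xi_j:=(Y_{T_j,t}1_{A_t})(C_j)-a_t(T_j),\qquad j<t.$$

By (R1), $\xi_j$ is $\mathscr G_{j+2}$-measurable and $\mathrm E(\xi_j|\mathscr G_j)=0$. The sums $M_t'$ and $M_t''$ of the $\xi_j$ over even and odd $j$ are therefore sums of martingale differences, and

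$$\mathrm E\|M'_t\|^2+\mathrm E\|M''_t\|^2\le t\mathrm E(w_t;A_t). \tag{4.4}$$

On the event $\Omega_t:=\{C_j\in A_t\text{ for all }j<t\}$, (4.1) reads

$$\hat\gamma_t=H_t+\Lambda_t+M_t'+M_t''. \tag{4.5}$$

Moreover, $\|H_t\|\to0$ a.s. because $T_0<\infty$.

For (a), take $A_t=\{w_t\le1\}$, which is admissible by (4.2) and (B2). Both $\mathrm P(\Omega_t^c)$ and the bound (4.4) tend to zero by (P). For (c), let $A_t$ consist of all cycles, and note that $\mathrm E\|\Lambda_t-\gamma\|^2\to0$ by bounded convergence. It remains to prove (b).

*Step 1: truncation.* Put $v_k:=\min(4w_{2^k},1)$ for $k\ge1$. Lemma 2.2 (a), and the Borel–Cantelli lemma applied to the even and odd cycles separately, give

$$2^k\mathrm Ev_k\to0,\qquad \sum_{j<2^k}v_k(C_j)\to0\ \text{ a.s.} \tag{4.6}$$

Fix $\theta\in[1/2,1]$ and $\varepsilon\in(0,1)$. We work along $t_k:=\lceil\theta2^k\rceil$ with $A_{t_k}:=\{v_k\le(\varepsilon/32)^2\}$. These sets are again admissible. Let $G_{s,k}:=Y_{s,t_k}1_{A_{t_k}}$. Since $w_{t_k}\le4w_{2^k}$, we have $\|G_{s,k}\|^2\le v_k$ and $\|\xi_j\|\le\varepsilon/16$. By (4.6), a.s. $\Omega_{t_k}$ occurs for all large $k$, and

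$$\sum_{j<t_k}\|\xi_j\|^2\le2\sum_{j<2^k}v_k(C_j)+2^{k+1}\mathrm Ev_k\to0. \tag{4.7}$$

*Step 2: weak variances.* For nonrandom $h\in L_2$, define

$$\varphi_{s,k}(h):=\mathrm E\langle h,G_{s,k}\rangle^2,\qquad \sigma_k:=\sup\Big\{\sum_s\varphi_{s,k}(h):h\ge0,\ \|h\|\le1\Big\}.$$

We claim that

$$\sum_k\sigma_k^4<\infty. \tag{4.8}$$

By (4.2) and (B2), $v_k\le c\tau^22^{-k}$. Thus, for each cycle, the sequence $2^{k/2}v_k$ attains its maximum. Let $B_l$ be the set of cycles for which it first does so at $k=l$, and let $\alpha_l:=\|g_{B_l}\|$. The $B_l$ form a partition, so

$$\sum_l\alpha_l^2\le m^2\|\gamma\|^2,\qquad\text{and}\qquad v_k\le2^{(l-k)/2}v_l\ \text{ on }B_l. \tag{4.9}$$

Let $h\ge0$, $\|h\|\le1$, and $R_{kl}:=\sum_s\mathrm E(\langle h,G_{s,k}\rangle^2;B_l)$. We may bound one factor $\langle h,G_{s,k}\rangle$ by $v_k^{1/2}$ and use Lemma 4.3 (a). Alternatively, we may bound both factors, noting that at most $2^k$ values of $s$ contribute. This gives

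$$R_{kl}\le\alpha_l\sup_{B_l}v_k^{1/2},\qquad R_{kl}\le2^k\mathrm E(v_k;B_l).$$

If $l\le k$, the first bound and (4.9) yield $R_{kl}\le2^{-(k-l)/4}\alpha_l$. If $l>k$, the first bound yields $R_{kl}\le\alpha_l$, while the second, with (4.9) and (4.6), yields $R_{kl}\le c2^{-(l-k)/2}$. In this case we take the geometric mean. Since the $\alpha_l$ are bounded, we conclude that

$$\sigma_k\le c\sum_l2^{-|k-l|/4}\alpha_l^{1/2}.$$

The sequence $\{\alpha_l^{1/2}\}$ belongs to $\ell_4$ by (4.9), so Young's convolution inequality proves (4.8).

*Step 3: the martingales.* Fix $k$ and one parity, and list the indices $j<t_k$ of that parity as $j_1<j_2<\cdots$. We apply Lemma 4.2 with $\mathscr F_{i-1}=\mathscr G_{j_i}$. The partial sums have the form $M_i=S_i-S_i'$, where $S_i$ collects the terms $G_{T_j,k}(C_j)$ and $S_i'$ collects the terms $a_{t_k}(T_j)$. Both are nonnegative and pointwise nondecreasing in $i$. Hence, for all $i\le\rho$, we have pointwise

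$$|M_{i-1}|\le F:=S_{\rho-1}+S'_{\rho-1}=M_{\rho-1}+2S'_{\rho-1},$$

and $\|F\|\le1+2m\|\gamma\|$ by Lemma 4.3.

By (R1), the $i$-th term of $V$ is at most the nonrandom functional $\varphi_{s,k}(h)$ evaluated at $s=T_{j_i}$ and $h=M_{i-1}$. As $G_{s,k}\ge0$, this value can only increase when $h$ is replaced by $F$. The $T_j$ being distinct, we get the pathwise bound

$$V\le\sum_s\varphi_{s,k}(F)\le(1+2m\|\gamma\|)^2\sigma_k .$$

Lemma 4.2, (4.7), (4.8) and the Borel–Cantelli lemma now show that a.s. $\|M'_{t_k}\|\le\varepsilon$ and $\|M''_{t_k}\|\le\varepsilon$ for all large $k$. By (4.5), $\limsup_k\|\hat\gamma_{t_k}-\gamma\|\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $I_{t_k}\to0$ a.s.

*Step 4: interpolation.* Fix an integer $L$, and apply Step 3 with $\theta=1/2+i/(2L)$, $i=0,\ldots,L$. Each $t\in[2^{k-1},2^k]$ lies between two consecutive points $t'\le t''$ of the form $\lceil\theta2^k\rceil$. Pointwise,

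$$0\le t\hat\gamma_t-t'\hat\gamma_{t'}\le t''\hat\gamma_{t''}-t'\hat\gamma_{t'},$$

and the last function has norm $2^k[\|\gamma\|/(2L)+o(1)]$ a.s. It follows that $\limsup_t\|\hat\gamma_t-\gamma\|\le2\|\gamma\|/L$. Let $L\to\infty$. ∎

For the converse, put

$$Z_j:=\sum_{T_j\le n<T_{j+1}}u_n(x_n-\cdot),\qquad \Delta_t:=t^{-2}\sum_{j<t}\|Z_j\|^2 .$$

LEMMA 4.5. *If $I_t\to0$ in probability, or a.s., then $\Delta_t\to0$ in the same sense.*

Proof. Fix $\eta\in(0,1)$. A.s., for large $t$, we have $T_t\le(m+1)t$ and $\max_{j<t}(T_{j+1}-T_j)\le\eta t$. Each of the first $t$ cycles then lies within one of the windows $[i\eta t,(i+2)\eta t)$, $0\le i\le(m+1)/\eta$. By nonnegativity,

$$\Delta_t\le\sum_i\Big\|t^{-1}\sum_{i\eta t\le n<(i+2)\eta t}u_n(x_n-\cdot)\Big\|^2 .$$

Each function inside the norm tends to $2\eta\gamma$ in the assumed sense. The right-hand side thus converges to a number not exceeding $4\eta(m+2)\|\gamma\|^2$. Let $\eta\to0$. ∎

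Proof of Theorem 3.1. *Necessity in* (a) *and* (b). For $j\ge t$ we have $T_j\ge t$, so Lemma 4.1 (a) gives $\|Z_j\|^2\ge c_1t^2W_t(C_j)$. Therefore

$$\sum_{t\le i<2t}W_t(C_{2i})\le16c_1^{-1}\Delta_{4t}.$$

The even cycles are i.i.d., so Lemmas 4.5 and 2.2 yield (P) in case (a) and (S) in case (b).

*Necessity in* (d). If $\mathrm EI_t\to0$, the variables $\|\hat\gamma_t\|^2$ are uniformly integrable. Since $0\le H_t\le\hat\gamma_t$ and $\|H_t\|\to0$ a.s., we get $\mathrm E\|H_t\|^2\to0$. Next, let

$$D_t:=t^{-2}b_t^{-d}\sum_{j:\,t\le T_j<2t}N_t(b_t)(C_j).$$

Only states observed during $[t,3t)$ enter this sum. By Lemma 4.1 (a),

$$c_1D_t\le\min(4\Delta_{2t},\,9\|\hat\gamma_{3t}\|^2).$$

Lemma 4.5 and uniform integrability give $\mathrm ED_t\to0$. As $C_j$ is independent of $T_j$,

$$\mathrm ED_t=\frac{\mathrm E\#\{j:t\le T_j<2t\}}{t}\cdot\frac{\mathrm EN_t(b_t)}{tb_t^d}.$$

By Fatou's lemma, the first factor has lower limit at least $1/m$. Hence the second tends to zero.

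*Condition* (B2). Since $N\ge N_t\ge1$, the conditions in (a) and (d) each imply (B2). Property (S) implies (P), and thus (B2), along $t=2^k$. The monotonicity of $b_t$ extends this to all $t$. So far (U) has not been used.

*Sufficiency.* In (a), (b) and (d), this now follows from (4.3) and Lemma 4.4.

Finally, if $tb_t^d\uparrow\infty$, then $tW_t=N(b_t)/(tb_t^d)\downarrow0$. Part (c) follows from (b) and Lemma 2.2 (c). ∎

Proof of Theorem 3.2. (a) The necessity of (B2) was shown above. Conversely, (4.2), (B2) and the strong law for $\tau^2$ give $\sum_{j<2t}w_t^{(j)}\to0$ a.s. Apply Lemmas 2.2 (b) and 4.4 (b).

(b) Under (3.1) we have $p>1$, condition (B2) holds, and $w_t\le cX_t$ with $X_t:=\tau^2t^{-2/p}$. Here $tX_t\downarrow0$ and $\sum\mathrm P\{X_t>1\}\le\mathrm E\tau^p$. Apply Lemmas 2.2 (c) and 4.4 (b).

Suppose now that (3.1) fails. Choose increasing integers $t_k\ge4^k$, $k\ge1$, with $t_k^{2-2/p}b_{t_k}^d\le4^{-k}$. Put

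$$\ell_k:=\max(2,t_kb_{t_k}^{d/2}),\qquad\pi_k:=1/t_k,\qquad\ell_0:=1,\qquad\pi_0:=1-\sum_{k\ge1}\pi_k .$$

Then $\sum\pi_k\ell_k^p<\infty$. Let $\mu$ be standard normal. Partition $\mathbf R^d$ into parallel slabs $E_0,E_1,\ldots$ with $\mu(E_k)$ proportional to $\pi_k\ell_k$. Divide each $E_k$, $k\ge1$, into boxes of diameter at most $b_{t_k}$. Let $\nu:=\sum_k\pi_k\mu(\cdot|E_k)$.

From $x\in E_k$, draw the next state from $\nu$ with probability $1/\ell_k$, and otherwise from $\mu$ conditioned on the box containing $x$. This transition has a density. It preserves $\mu$, because $d\nu/d\mu$ is proportional to $1/\ell_k$ on $E_k$. Draws from $\nu$ occur infinitely often, and $\nu$ is equivalent to $\mu$, so Assumption 2.1 holds. The times of these draws satisfy (R1) and (R2).

Given $y_0\in E_k$, the length $\tau$ is geometric with mean $\ell_k$. Hence $\mathrm E\tau^p\le2\sum\pi_k\ell_k^p<\infty$. For $k\ge1$ such a cycle stays in one box, so that $N(b_{t_k})=\tau^2$. Consequently,

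$$t_k\mathrm E\min(W_{t_k},1)\ge t_k\mathrm P\{y_0\in E_k,\ \tau\ge\ell_k\}\ge(1-1/\ell_k)^{\ell_k}\ge1/4 .$$

The necessary condition in Theorem 3.1 (a) fails. ∎

Proof of Theorem 3.3. We center at conditional expectations, as in [10] and [11], and then use Lemma 4.2. Write $q_x:=q_r(\cdot|x)$. Then $\gamma=\int q_x\,\mu(dx)$ belongs to $L_2$, and (B2) is necessary by Theorem 3.1.

Assume (B2), that is, $\|u_t\|=o(t^{1/2})$. The first $r$ terms of (1.1) are negligible. By Lemma 2.3, a.s.,

$$t^{-1}\sum_{r\le n<t}U_nq_{x_{n-r}}\to\gamma,\qquad \sum_{r\le n<t}\|U_nq_{x_{n-r}}\|=O(t). \tag{4.10}$$

Every term is in $L_2$, since $\|U_nq_x\|\le\|u_n\|$. The variables

$$\xi_n:=t^{-1}[u_n(x_n-\cdot)-U_nq_{x_{n-r}}],\qquad r\le n<t,$$

are martingale differences along each residue class modulo $r$. They satisfy $\|\xi_n\|\le2\|u_t\|/t$, and so $\sum\|\xi_n\|^2\le4\|u_t\|^2/t\to0$. For $h\in L_2$,

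$$\int\langle h,u_n(y-\cdot)\rangle^2q_x(y)dy\le\|h\|\,\|u_n\|\,\langle|h|,U_nq_x\rangle\le\|h\|^2\|u_t\|\,\|U_nq_x\|.$$

By (4.10), each of the $r$ martingales therefore has $V=O(\|u_t\|/t)=o(t^{-1/2})$ a.s. Lemma 4.2 with $v=t^{-1/2}$ gives the summable bound $ct^{-2}$. Thus $\|\sum_n\xi_n\|\to0$ a.s., and (4.10) yields $I_t\to0$ a.s.

Finally, $\mathrm E\|\sum_n\xi_n\|^2\le4r\|u_t\|^2/t\to0$. If $\sup_x\|q_x\|<\infty$, the first average in (4.10) is bounded in norm, so $\mathrm EI_t\to0$. ∎

Proof of Corollary 3.4. Only the sufficiency of the bandwidth condition needs proof. Case (ii) is covered by Theorem 3.3, since $\|q(\cdot|x)\|^2\le\sup q$. In case (i) we may take $B_*=\mathbf R^d$ ([15], Theorem 16.0.2), and the process is positive Harris recurrent. Then $T_0/n_0$ and $\tau/n_0$ are geometric, so Theorem 3.2 (a) applies. So does Lemma 4.4 (c), by (4.2) and the bound $\|H_t\|\le T_0\|u_t\|/t$.

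The estimate $\hat f_t$ is (1.1) for the process $(x_n,x_{n+1})$ on $\mathbf R^{2d}$, with kernel $u(x)u(y)$. This process inherits positive Harris recurrence and, in case (i), uniform ergodicity. In case (ii), its two-step transition density from $(x,y)$ to $(x',y')$ is the bounded function $q(x'|y)q(y'|x')$. Theorem 3.3 then applies with $r=2$. ∎

Proof of Theorem 3.5. Let $q_z:=q(\cdot|z)$ and $\bar q:=\sup q$. Consider a point $x$ with $\gamma(x)>0$ such that

$$\int u_n(z-x)\|q_z-q_x\|dz\to0,\qquad U_nq_z(x)\to q(x|z)\ \text{ for $\mu$-a.e. }z. \tag{4.11}$$

These relations hold for almost every $x$, by Fubini's theorem and Lebesgue's differentiation theorem for bounded real or $L_2$-valued functions. (Boundedness allows us to approximate $u$ in $L_1$ by kernels with compact support.) If $q$ is separately continuous, they hold for every $x$, because $z\mapsto q_z$ is then continuous in $L_1$ by Scheffé's theorem, and hence in $L_2$.

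Put $\omega_n:=u_n(x_n-x)$. For $n\ge1$, (B2′) gives $\mathrm E\omega_n^2\le\bar q\|u_n\|^2=O(n^{1/2})$. The martingale strong law thus applies to $\omega_n$ and to $\omega_n\|q_{x_n}-q_x\|$, each centered at its conditional mean given $x_0,\ldots,x_{n-1}$. The first mean is $U_nq_{x_{n-1}}(x)$. The second is at most $\bar q$ times the integral in (4.11). Using Lemma 2.3, we obtain

$$\hat\gamma_t(x)\to\gamma(x),\qquad t^{-1}\sum_{n<t}\omega_n\|q_{x_n}-q_x\|\to0\quad\text{a.s.}$$

Since $\|U_nq_{x_n}-q_x\|\le\|q_{x_n}-q_x\|+\|U_nq_x-q_x\|$, it follows that $t^{-1}\sum_{n<t}\omega_nU_nq_{x_n}\to\gamma(x)q_x$ in $L_2$ a.s.

The function $\hat f_t(x,\cdot)$ differs from this average by the sum of the martingale differences

$$\xi_n:=t^{-1}\omega_n[u_n(x_{n+1}-\cdot)-U_nq_{x_n}],\qquad n<t.$$

We have $\omega_n\le cb_t^{-d}$ and $\int\langle h,u_n(y-\cdot)\rangle^2q_z(y)dy\le\bar q\|h\|^2$. Therefore, a.s.,

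$$\|\xi_n\|\le\frac{c}{tb_t^{3d/2}}\to0,\qquad\sum_{n<t}\|\xi_n\|^2\le\frac{c\hat\gamma_t(x)}{tb_t^{2d}}\to0,\qquad V\le\frac{c\hat\gamma_t(x)}{tb_t^d}=o(t^{-1/2}).$$

Lemma 4.2 with $v=t^{-1/2}$ shows that $\|\sum_n\xi_n\|\to0$ a.s. Hence $\hat f_t(x,\cdot)\to\gamma(x)q_x$ in $L_2$ a.s., and division by $\hat\gamma_t(x)$ completes the proof. ∎

## REFERENCES

[1] C. Aeckerle-Willems, I. Klebanov and S. Weissmann, *Error bounds for importance sampling with estimated proposal distributions*, arXiv:2605.19989 (2026).

[2] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, New York 2003.

[3] K. B. Athreya and G. S. Atuncar, *Kernel estimation for real-valued Markov chains*, Sankhyā Ser. A 60 (1998), pp. 1–17.

[4] K. B. Athreya and P. Ney, *A new approach to the limit theory of recurrent Markov chains*, Trans. Amer. Math. Soc. 245 (1978), pp. 493–501.

[5] R. Azaïs, B. Delyon and F. Portier, *Integral estimation based on Markovian design*, Adv. in Appl. Probab. 50 (2018), pp. 833–857.

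[6] P. Bertail and F. Portier, *Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis–Hastings*, Bernoulli 25 (2019), pp. 3912–3938.

[7] L. Breiman, *The individual ergodic theorem of information theory*, Ann. Math. Statist. 28 (1957), pp. 809–811.

[8] N. Etemadi, *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete 55 (1981), pp. 119–122.

[9] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3 (1975), pp. 100–118.

[10] L. Györfi, *Strongly consistent density estimate from ergodic sample*, J. Multivariate Anal. 11 (1981), pp. 81–84.

[11] L. Györfi and E. Masry, *The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples*, IEEE Trans. Inform. Theory 36 (1990), pp. 531–539.

[12] O. Hernández-Lerma, *On integrated square errors of recursive nonparametric estimates of nonstationary Markov processes*, Probab. Math. Statist. 12 (1991), pp. 25–33.

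[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin 1991.

[14] E. Masry, *Almost sure convergence of recursive density estimators for stationary mixing processes*, Statist. Probab. Lett. 5 (1987), pp. 249–254.

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge Univ. Press, Cambridge 2009.

[16] E. Nummelin, *A splitting technique for Harris recurrent Markov chains*, Z. Wahrsch. Verw. Gebiete 43 (1978), pp. 309–318.

[17] M. Sköld and G. O. Roberts, *Density estimation for the Metropolis–Hastings algorithm*, Scand. J. Statist. 30 (2003), pp. 699–718.

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton 1970.

[19] G. Viennet, *Inequalities for absolutely regular sequences: application to density estimation*, Probab. Theory Related Fields 107 (1997), pp. 467–492.

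[20] C. T. Wolverton and T. J. Wagner, *Recursive estimates of probability densities*, IEEE Trans. Syst. Sci. Cybern. 5 (1969), pp. 246–247.

[21] H. Yamato, *Sequential estimation of a continuous probability density function and mode*, Bull. Math. Statist. 14 (1971), pp. 1–12.
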